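# Hierarchical exact controllability of linear fourth order parabolic equations for arbitrary regions and almost all cost weights: the planar case and the autonomous three-dimensional case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stackelberg–Nash strategies for clamped fourth order parabolic equations with bounded lower order coefficients, in dimension two, or in dimension three with time-independent coefficients. Earlier exact controllability results require the followers' observation regions to meet the leader's control region in a particular way. We show that, for almost all cost weights, no such condition is needed. The leader acts on any nonempty open set, and any finite number of followers act and observe on arbitrary measurable sets. The linear system is then exactly controllable to trajectories in any time, provided the followers' targets approach the trajectory fast enough at the final time. The weights need not be small or large, and along each ray of weights the exceptional set has Hausdorff dimension zero. For nonlinearities with bounded first and second derivatives we obtain a local version with a true Nash equilibrium, near any trajectory in dimension two and near steady states in dimension three.

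## 1 Introduction

A distributed system is often acted on by several agents with different aims. In a Stackelberg–Nash strategy one agent, the leader, announces its control first. The others, the followers, answer with a Nash equilibrium for their own costs. The basic question is whether the leader can still reach a prescribed trajectory once this answer is taken into account.

Hierarchical control of partial differential equations goes back to Lions [14], and approximate controllability with Nash followers to Díaz and Lions [4]. For second order parabolic equations, Araruna, Fernández-Cara and Santos [2] proved exact controllability to trajectories when two followers observe one common region that meets the leader's. Certain pairs of distinct regions were treated in [1].

For fourth order equations in several dimensions, Carleman estimates are due to Guerrero and Kassab [9] and Kassab [10]. You and Li [19] used them to prove Stackelberg–Nash exact controllability, and their paper is our starting point. Li and Zhang [13] treated coupled fourth order systems, again with an observation region that meets the leader's region.

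Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain, $T>0$, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We consider

$$
\begin{cases}
u_t+\Delta^2u+au+B\cdot\nabla u=F(u,\nabla u)+f\chi_{\mathcal O}+\sum_{i=1}^m v_i\chi_{\mathcal O_i}&\text{in }Q,\\
u=\partial u/\partial\vec n=0&\text{on }\Sigma,\\
u(0)=u_0\in L^2(\Omega),
\end{cases}\tag{1.1}
$$

with real coefficients $a\in L^\infty(Q)$ and $B\in L^\infty(Q)^n$. The $i$-th follower has the cost

$$
J_i=\frac{\alpha_i}2\int_0^T\!\!\int_{\mathcal O_{i,d}}|u-\zeta_{i,d}|^2+\frac{\mu_i}2\int_0^T\!\!\int_{\mathcal O_i}|v_i|^2,\qquad \alpha_i,\mu_i>0 .
$$

Here $\mathcal O\subset\Omega$ is open and nonempty, and $\mathcal O_i,\mathcal O_{i,d}\subset\Omega$ are measurable. Controls and targets are square integrable. Given $f$, a *Nash equilibrium* is a tuple $(v_1,\dots,v_m)$ in which each $v_i$ minimizes $J_i$ when the other controls are fixed. A *trajectory* $\bar u$ is a solution without controls. The leader wants $u(T)=\bar u(T)$.

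The results of [19] concern $m=2$ and $\mu_1,\mu_2$ large compared with $\alpha_1,\alpha_2$. Like those of [1], they assume

$$
\mathcal O_{i,d}\cap\mathcal O\ne\emptyset\ \ (i=1,2),\qquad\text{and}\qquad
\mathcal O_{1,d}=\mathcal O_{2,d}\ \text{ or }\ \mathcal O_{1,d}\cap\mathcal O\ne\mathcal O_{2,d}\cap\mathcal O. \tag{1.2}
$$

These conditions allow the followers' adjoint variables to be recovered inside $\mathcal O$. They exclude, for example, any follower who cares only about a region away from the leader.

We remove (1.2) entirely, for almost all weights, under the hypothesis

$$
n=2,\qquad\text{or}\qquad n=3\ \text{ and }a,B\text{ do not depend on }t. \tag{H}
$$

Only the ratios $\alpha_i/\mu_i$ matter. We fix $\kappa_1,\dots,\kappa_m>0$ and write

$$
\alpha_i/\mu_i=\epsilon\kappa_i,\qquad \epsilon>0 .
$$

With $\rho(t)=\exp(-(T-t)^{-39})$, the size of the data is

$$
\mathcal E=\|u_0-\bar u(0)\|_{L^2(\Omega)}+\sum_{i=1}^m\|\rho^{-1}(\zeta_{i,d}-\bar u)\|_{L^2(\mathcal O_{i,d}\times(0,T))}.
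$$

It is finite, for instance, if the targets agree with $\bar u$ near $t=T$. The exponent $39$ is not optimized.

Our main result is Theorem 3.4. *Assume (H) and $F\equiv0$. For every configuration of the regions and every $\epsilon$ outside a set of Hausdorff dimension zero, the Nash equilibrium is unique, and the leader can achieve $u(T)=\bar u(T)$ whenever $\mathcal E<\infty$.* Theorems 4.1 and 4.2 give a leader and a Nash equilibrium for small $\mathcal E$ when $F$ has bounded first and second derivatives, with $\bar u$ stationary if $n=3$.

These results do not contain those of [19]. Under (1.2), that paper covers every dimension, all sufficiently large $\mu_i$, more slowly decaying targets, and large data in the semi-linear case.

The followers' response is a nonlocal term, which Carleman weights cannot in general absorb. Results on nonlocal heat equations accordingly assume strong regularity or decay of the kernel [3, 6, 18]. We apply a Carleman estimate only at $\epsilon=0$ and then use holomorphic dependence on $\epsilon$. If a space of solutions of dimension $\nu$ is observable with cost $e^{\ell}$ at $\epsilon=0$, a determinant argument gives a cost of about $e^{C\nu\ell}$ for most $\epsilon$. At the spectral level $r$ we can take $\ell\simeq r^{1/3}$, and dissipation wins if $\nu\ell$ is bounded by a power of $r$ smaller than one.

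This is where the fourth order is used. In the plane, $\Delta^2$ has only $O(r^{1/2})$ eigenvalues below $r$. In dimension three it has about $r^{3/4}$, which is too many. There we cut the spectrum into windows of $O(r^{5/8})$ eigenvalues and separate the windows by time shifts.

Several tools are classical. The determinant bound is of Cartan type [12], and analyticity in a parameter was used for generic unique continuation in [15]. The iteration is that of Lebeau and Robbiano [11], in the form given by Miller [17]. The use of spectral gaps comes from inertial manifold theory [7], the artificial gap in Lemma 2.3 from Markus and Matsaev (see [16]), and the separation of exponentials from the moment method [5]. We also use compactness–uniqueness (see [18]) and weighted duality [8].

Section 2 collects the auxiliary lemmas. Section 3 treats the linear case and Section 4 the semi-linear case.

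## 2 Preliminaries

Let $H=L^2(\Omega)$, complexified when necessary. We write $\|\cdot\|$ for the norm of $H$ or of a power of $H$, and for operator norms. For a time interval $I$, $\|\cdot\|_I$ is the norm of $L^2(I;H)$, and

$$
X(I)=L^2(I;H_0^2(\Omega))\cap H^1(I;H^{-2}(\Omega))\subset C(\bar I;H),\qquad X=X(0,T).
$$

All solutions are weak solutions in these spaces. We abbreviate $\chi=\chi_{\mathcal O}$, $\chi_i=\chi_{\mathcal O_i}$ and $\chi_{i,d}=\chi_{\mathcal O_{i,d}}$.

Let $A$ be the clamped bi-Laplacian, with eigenvalues $\lambda_l$, orthonormal eigenfunctions $e_l$ and counting function $N(r)$. Put

$$
Vy=ay+B\cdot\nabla y,\qquad L=A+V,\qquad L^*\psi=\Delta^2\psi+a\psi-\nabla\cdot(B\psi).
$$

As a form, $A$ dominates the square of the Dirichlet Laplacian. The Löwner–Heinz inequality therefore gives $\|\nabla y\|\le\|A^{1/4}y\|$, and hence

$$
\|V(t)y\|\le c_0\|A^{1/4}y\|. \tag{2.1}
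$$

We use the following special case of Kassab's Carleman estimate, with its parameter $\lambda$ fixed.

**Lemma 2.1** ([10]; see also [19, Section 2]). *There are a positive function $b\in C(\bar\Omega)$ and constants $s_0,C$, depending only on $\Omega$ and $\mathcal O$, with the following property. Let $0<\tau\le1$, $s\ge s_0\sqrt\tau$ and $\xi=s/\sqrt{t(\tau-t)}$. If $z\in X(0,\tau)$ solves $-z_t+\Delta^2z=F_0+\nabla\cdot F_1$ with $F_0,F_1$ square integrable, then*

$$
\int_0^\tau\!\!\int_\Omega\xi^6e^{-2b\xi}|z|^2\le C\int_0^\tau\!\!\int_\Omega e^{-2b\xi}\big(\xi^7\chi|z|^2+|F_0|^2+\xi^2|F_1|^2\big).
$$

Take $F_0=-az$, $F_1=Bz$ and $s=s_1\sqrt\tau$ with $s_1$ large. Then $\xi\ge2s_1$, so the last two terms are absorbed. On the middle third of the interval, $\xi\le3s_1/\sqrt\tau$. Combining this with the energy estimate, we see that solutions of $-\psi_t+L^*\psi=0$ satisfy

$$
\|\psi(t)\|\le e^{C/\sqrt\tau}\|\chi\psi\|_{(t,t+\tau)},\qquad 0<\tau\le1. \tag{2.2}
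$$

Next we need Weyl's law with a remainder. We include the standard proof by Riesz means.

**Lemma 2.2.** *As $r\to\infty$, $N(r)=c_\Omega r^{n/4}+O(r^{n/4-1/8})$.*

*Proof.* Let $S(r)=\sum_l(r-\lambda_l)_+=\int_0^rN$. Extend $e_l$ by zero. The probability measure $(2\pi)^{-n}|\hat e_l|^2d\xi$ gives $|\xi|^4$ the mean $\lambda_l$, and $\sum_l|\hat e_l(\xi)|^2=|\Omega|$. By Jensen's inequality,

$$
S(r)\le(2\pi)^{-n}|\Omega|\int(r-|\xi|^4)_+\,d\xi=:c\,r^{1+n/4}.
$$

Choose $\varphi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ outside a boundary layer of width $r^{-1/4}$, with $\|\nabla\varphi\|^2\le Cr^{1/4}$ and $\|\Delta\varphi\|^2\le Cr^{3/4}$. The functions $y_\xi=\varphi e^{ix\cdot\xi}$ satisfy $\int|(y_\xi,e_l)|^2d\xi\le(2\pi)^n$ and

$$
\|\Delta y_\xi\|^2\le|\xi|^4\|\varphi\|^2+6|\xi|^2\|\nabla\varphi\|^2+\|\Delta\varphi\|^2 .
$$

Consequently

$$
S(r)\ge(2\pi)^{-n}\int_{|\xi|^4<r}\big(r\|y_\xi\|^2-\|\Delta y_\xi\|^2\big)d\xi\ge c\,r^{1+n/4}-Cr^{(3+n)/4}.
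$$

Since $N$ is monotone, it lies between the backward and forward difference quotients of $S$. The step $r^{7/8}$ gives the result. ∎

**Lemma 2.3.** *Let $n=3$ and let $a,B$ be independent of $t$. For all large integers $k$ there are numbers $r_k\in[k^8,k^8+k^7]$ such that*

$$
\|(z-L)^{-1}\|\le\frac C{k^2+|\operatorname{Im}z|}\qquad\text{for }\operatorname{Re}z=r_k .
$$

*Moreover, $L$ has at most $Ck^5$ eigenvalues in the strip $r_k<\operatorname{Re}z<r_{k+1}$, counted with algebraic multiplicity.*

*Proof.* Let $A'$ be $A$ plus a nonnegative multiple of one of its spectral projections, and let $d=\operatorname{dist}(z,\sigma(A'))$. By (2.1),

$$
\|V(z-A')^{-1}\|\le c_0\big(|\operatorname{Re}z|^{1/4}d^{-1}+d^{-3/4}\big).
$$

Hence there is $C_0$ such that

$$
d\ge C_0(1+|\operatorname{Re}z|)^{1/4}\ \Longrightarrow\ \|V(z-A')^{-1}\|\le\tfrac12,\quad\|(z-A'-V)^{-1}\|\le\frac2d. \tag{2.3}
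$$

By Lemma 2.2, every interval of length $k^7$ in $[k^8/2,2k^8]$ contains at most $Ck^5$ eigenvalues of $A$. Put $\delta=2C_0k^2$. By the pigeonhole principle, some interval $(x_k-2\delta,x_k+2\delta)\subset[k^8,k^8+k^7]$ contains at most $\nu$ eigenvalues, with $\nu$ independent of $k$. Let $\Pi$ be its spectral projection and let $A'=A+4\delta\Pi$.

In the strip $|\operatorname{Re}z-x_k|<\delta$ we have $d\ge\max(\delta,|\operatorname{Im}z|)$, so (2.3) applies. There

$$
z-L=(1+\Theta(z))(z-A'-V),\qquad \Theta(z)=4\delta\Pi(z-A'-V)^{-1}.
$$

The operator $\Theta(z)$ has rank at most $\nu$ and norm at most $8$. Its norm is at most $1/2$ if $|\operatorname{Im}z|\ge16\delta$. Thus $d_k(\omega)=\det(1+\Theta(x_k+\delta\omega))$ is holomorphic and bounded by $9^\nu$ for $|\operatorname{Re}\omega|<1$, and $|d_k|\ge2^{-\nu}$ for $|\operatorname{Im}\omega|\ge16$.

By Montel's theorem, every subsequence of $(d_k)$ has a further subsequence with a nonzero locally uniform limit. Such a limit has no zero on some segment $x+i[-16,16]$. It follows that there is $c>0$ such that each $|d_k|$ is at least $c$ on some vertical line. On that line $(1+\Theta)^{-1}$ is bounded uniformly in $k$, by Cramer's rule on $\operatorname{Ran}\Pi$. This defines $r_k$ and proves the resolvent bound.

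For the count, let $z_0=k^8+ik^7$. By (2.3) with $A'=A$, the eigenvalues in question lie within distance $Ck^7$ of $z_0$, and

$$
\|(z_0-L)^{-1}\|_{HS}^2\le4\sum_l|z_0-\lambda_l|^{-2}\le Ck^5k^{-14}+C\sum_l(\lambda_l+k^8)^{-2}\le Ck^{-9}.
$$

Schur's inequality bounds the sum of the squared moduli of the eigenvalues of $(z_0-L)^{-1}$ by the left side. The number sought is therefore at most $Ck^{14}k^{-9}$. ∎

The next lemma transfers lower bounds from $\epsilon=0$ to almost all $\epsilon$.

**Lemma 2.4.** *Let $D\subset\mathbb C$ be a bounded simply connected domain containing $0$, and let $\beta>0$. For each $j\ge1$, let $\mathcal F_j$ be a set of at most $C^j$ holomorphic maps $M:D\to\mathcal L(E,Y)$, where the Hilbert spaces $E,Y$ may depend on $M$. Suppose that for each $M\in\mathcal F_j$ there is $\ell\ge1$ with*

$$
\sup_D\|M\|\le e^\ell,\qquad\|M(0)x\|\ge e^{-\ell}\|x\|\ \ (x\in E),\qquad\ell\dim E\le C2^{\beta j}.
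$$

*Then for every $\epsilon\in D$ outside a set of Hausdorff dimension zero there is $C_\epsilon$ such that*

$$
\|x\|\le\exp\big(C_\epsilon j^22^{\beta j}\big)\|M(\epsilon)x\|\qquad(j\ge1,\ M\in\mathcal F_j,\ x\in E).
$$

*Proof.* Conformal maps preserve Hausdorff dimension, so we may assume that $D$ is the unit disc. Given $M\in\mathcal F_j$, let $\nu=\dim E$ and let $J:E\to Y$ be an isometry onto $\operatorname{Ran}M(0)$. Set

$$
\varphi_M(\epsilon)=e^{-\nu\ell}\det(J^*M(\epsilon)).
$$

The modulus of a determinant is the product of the singular values. Hence

$$
|\varphi_M|\le1,\qquad|\varphi_M(0)|\ge e^{-2\nu\ell},\qquad\|M(\epsilon)x\|\ge|\varphi_M(\epsilon)|\,\|x\|.
$$

Fix $0<s<s'<1$. By Jensen's formula, $\varphi_M$ has at most $C\nu\ell$ zeros $z_l$ in $|z|\le s'$. Divide $\varphi_M$ by their Blaschke product. The quotient is bounded by $1$, has no zero in $|z|\le s'$, and has modulus at least $e^{-2\nu\ell}$ at $0$. Harnack's inequality for minus the logarithm of its modulus gives

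$$
|\varphi_M(\epsilon)|\ge e^{-C\nu\ell}\prod_l\frac{|\epsilon-z_l|}2\qquad(|\epsilon|\le s).
$$

Let $Z_j$ be the union, over $M\in\mathcal F_j$, of the discs of radius $e^{-j^2}$ about these zeros. If $|\epsilon|\le s$ and $\epsilon\notin Z_j$, then $|\varphi_M(\epsilon)|\ge\exp(-Cj^22^{\beta j})$ for all $M\in\mathcal F_j$.

The set $Z_j$ consists of at most $C^j$ discs, and $\sum_jC^je^{-\sigma j^2}<\infty$ for every $\sigma>0$. Hence $\limsup Z_j$ has dimension zero. Remove this set and the countably many zeros of all the $\varphi_M$. For each remaining $\epsilon$ with $|\epsilon|\le s$, the estimate holds for large $j$, and then for all $j$ with a larger constant. Finally, let $s\to1$ along a sequence. ∎

From now on $q=77/2$. A *dyadic interval* is an interval $[t,t+\tau]$ with $\tau=2^{-j}$ and $t\in\tau\mathbb Z$.

**Lemma 2.5.** *Let $0\le t_*<t'\le T$ and $\mathcal M\ge0$, and let $\mathcal N:[t_*,t']\to[0,\infty)$ be nondecreasing. Suppose that*

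$$
\mathcal N(t)\le e^{C_1\tau^{-q}}\big(\mathcal M+e^{-\tau^{-39}/4}\mathcal N(t+\tau)\big) \tag{2.4}
$$

*for all dyadic intervals in $[t_*,t']$ with $j\ge j_0$. Then $\mathcal N(t)\le\exp(C(t'-t)^{-q})\mathcal M$ for $t_*\le t<t'$, where $C$ depends only on $C_1$, $j_0$ and $T$.*

*Proof.* Since $q<39$, we may increase $j_0$ so that $C_12^{q(j+1)}-2^{39j}/4\le-1$ for $j\ge j_0$. Let $l\ge j_0$ be minimal with $3\cdot2^{-l}\le t'-t$. Choose $t_l\in[t,t+2^{-l}]\cap2^{-l}\mathbb Z$ and put $t_{j+1}=t_j+2^{-j}$. The bounded sequence $b_j=\exp(-C_12^{qj})\mathcal N(t_j)$ satisfies $b_j\le\mathcal M+b_{j+1}/2$. Hence $b_l\le2\mathcal M$. Since $2^l\le C/(t'-t)$, the claim follows. ∎

## 3 The linear case

In this section $F\equiv0$. Put $w=u-\bar u$, $w_0=u_0-\bar u(0)$ and $w_{i,d}=\zeta_{i,d}-\bar u$.

### 3.1 Nash equilibrium

Each $J_i$ is convex in $v_i$, so Nash equilibria are characterized by the first order conditions. These say that $v_i=-\epsilon\kappa_i\phi_i$ on $\mathcal O_i\times(0,T)$, where $W=(w,\phi_1,\dots,\phi_m)$ solves

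$$
\begin{cases}
w_t+Lw+\epsilon\sum_i\kappa_i\chi_i\phi_i=\chi f+h_0,& w(0)=w_0,\\
-\phi_{i,t}+L^*\phi_i-\chi_{i,d}w=h_i,&\phi_i(T)=0,
\end{cases}\tag{3.1}
$$

with $h_0=0$ and $h_i=-\chi_{i,d}w_{i,d}$. For later use we allow any $h=(h_0,\dots,h_m)$ with components in $L^2(0,T;H^{-2}(\Omega))$.

The adjoint system, for $U=(\psi,\eta_1,\dots,\eta_m)$, is

$$
\begin{cases}
-\psi_t+L^*\psi-\sum_i\chi_{i,d}\eta_i=g_0,\\
\eta_{i,t}+L\eta_i+\epsilon\kappa_i\chi_i\psi=g_i,\qquad\eta_i(0)=0 .
\end{cases}\tag{3.2}
$$

We consider it for complex $\epsilon$ and square integrable $g$, on intervals $(0,t')$ with $t'\le T$. For real $\epsilon$ and real solutions on $(0,T)$, integration by parts gives

$$
(w(T),\psi(T))+\int_QW\cdot g=(w_0,\psi(0))+\int_Q\chi f\psi+\int_0^T\langle h,U\rangle\,dt. \tag{3.3}
$$

Let $Gg$ be the solution of $y_t+Ly=g$ with $y(0)=0$. The operator $G$ is compact on $L^2(Q)$, and $G^*$ solves the backward problem for $L^*$. Define

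$$
\mathcal K=\sum_i\kappa_i\chi_{i,d}G\chi_i,\qquad\Xi=\{\epsilon\in\mathbb C:\ 1+\epsilon G^*\mathcal K\text{ is not invertible}\}.
$$

The set $\Xi$ is closed and discrete, and $0\notin\Xi$.

Eliminating the $\phi_i$ reduces (3.1) to the inversion of $1+\epsilon G\mathcal K^*$. For real $\epsilon$, the adjoint of this operator is $1+\epsilon\mathcal KG^*$, which is invertible exactly when $\epsilon\notin\Xi$. Thus, for $\epsilon\in(0,\infty)\setminus\Xi$, system (3.1) is well posed in $X^{1+m}$, and every leader has a unique Nash equilibrium.

Each point of $\mathbb C\setminus\Xi$ lies in a bounded simply connected domain $D$ with $0\in D$ and $\bar D\cap\Xi=\emptyset$, for instance a thin neighborhood of a simple polygonal arc. Countably many such domains cover $\mathbb C\setminus\Xi$. We fix one of them until Theorem 3.4.

**Lemma 3.1.** *There are $T_0\in[T/2,T)$ and $C$ such that, for $\epsilon\in D$ and $t\in[T_0,T]$, system (3.2) on $(0,t)$ has a unique solution with prescribed $\psi(t)$, and*

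$$
\|U\|_{X(0,t)}\le C\big(\|\psi(t)\|+\|g\|_{(0,t)}\big).
$$

*If $g=0$, then $\sum_i\chi_{i,d}\eta_i(t)=\mathcal B(t,\epsilon)\psi(t)$. The operators $\mathcal B(t,\epsilon)\in\mathcal L(H)$ are uniformly bounded, strongly measurable in $t$ and holomorphic in $\epsilon$, and $\mathcal B(t,0)=0$.*

*Proof.* Let $\pi_t$ be multiplication by $\mathbf 1_{(0,t)}$, and let $G_tg=(Gg)(t)$. With $\psi$ and $g$ extended by zero after time $t$, the problem is equivalent to

$$
(1+\epsilon G^*\pi_t\mathcal K)\psi=G_t^*\psi(t)+G^*\pi_t\Big(g_0+\sum_i\chi_{i,d}Gg_i\Big).
$$

Since $G$ maps $L^2(Q)$ boundedly into $C([0,T];H)$, we have $\|(1-\pi_t)\mathcal K\|\le C\sqrt{T-t}$. The operator on the left therefore has a uniformly bounded inverse for $\epsilon\in\bar D$ and $t$ close to $T$. The estimate follows from the energy estimates for the individual equations. The remaining assertions follow from the formula

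$$
\mathcal B(t,\epsilon)=-\epsilon\sum_i\kappa_i\chi_{i,d}G_t\chi_i(1+\epsilon G^*\pi_t\mathcal K)^{-1}G_t^*.\qquad∎
$$

### 3.2 Null controllability

For a solution $U$ of (3.2), write $\mathcal N(t)=\max_{0\le s\le t}\|U(s)\|$. The central estimate is the following.

**Proposition 3.2.** *Assume (H). There is a set $Z_D\subset D$ of Hausdorff dimension zero with the following property. For each $\epsilon\in D\setminus Z_D$ there is $C$ such that, for $T_0\le t<t'\le T$, every solution of (3.2) on $(0,t')$ with $g=0$ satisfies*

$$
\mathcal N(t)\le\exp\big(C(t'-t)^{-q}\big)\|\chi\psi\|_{(0,t')}.
$$

*Proof.* Throughout, $\tau=2^{-j}$ with $j$ large. Constants never depend on $j$, $k$, the times or the solution. They are uniform in $\epsilon\in D$, except in estimates that rely on the exclusion of an exceptional set.

**Case 1: $n=2$.** By Lemma 3.1, $\psi$ satisfies on $(T_0,t')$ the closed equation

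$$
\psi_t=A\psi+\mathcal V(t,\epsilon)\psi,\qquad\mathcal V=V^*-\mathcal B, \tag{3.4}
$$

and $\|A^{-1/4}\mathcal V\|\le C$ by (2.1). Since $N(r)\le Cr^{1/2}$, there is $r\in[\tau^{-40},2\tau^{-40}]$ whose distance from $\sigma(A)$ is at least $\gamma=cr^{1/2}$. Let $\Pi$ be the spectral projection of $A$ on $(0,r)$.

On a dyadic interval $I=[t_0,t_0+\tau]\subset[T_0,T]$, we solve (3.4) with the conditions

$$
\Pi\psi(t_0)=x,\qquad(1-\Pi)\psi(t_0+\tau)=y .
$$

For $z(t)=e^{-r(t-t_0)}\psi(t)$, this problem is equivalent to

$$
z(t)=e^{(t-t_0)(A-r)}x+e^{-r\tau}e^{-(t_0+\tau-t)(A-r)}y+\int_I\mathcal G(t-s)\mathcal V(s,\epsilon)z(s)\,ds,
$$

where $\mathcal G(t)=e^{t(A-r)}\Pi$ for $t>0$ and $\mathcal G(t)=-e^{t(A-r)}(1-\Pi)$ for $t<0$. From $\lambda^{1/4}\le r^{1/4}+|\lambda-r|^{1/4}$ we get

$$
\int_{\mathbb R}\|\mathcal G(t)A^{1/4}\|\,dt\le C\int_{\mathbb R}(r^{1/4}+|t|^{-1/4})e^{-\gamma|t|/2}dt\le Cr^{-1/4}.
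$$

For large $j$, the integral operator thus has norm at most $1/2$ on $C(I;H)$. So there is a unique solution $\psi^{x,y}$. It is holomorphic in $\epsilon$ and satisfies

$$
\|\psi^{x,y}(t)\|\le2e^{r(t-t_0)}\big(\|x\|+e^{-r\tau}\|y\|\big). \tag{3.5}
$$

Let $I'=(t_0,t_0+r^{-2/3})$, and define $M_I(\epsilon)x=\chi\psi^{x,0}|_{I'}\in L^2(I';H)$ for $x\in\operatorname{Ran}\Pi$. By (3.5), $\|M_I\|\le2\exp(r^{1/3})$. At $\epsilon=0$, (3.4) is the uncoupled equation, so (2.2) gives

$$
\|x\|\le\|\psi^{x,0}(t_0)\|\le\exp(Cr^{1/3})\|M_I(0)x\|.
$$

There are at most $T2^j$ intervals $I$ of length $\tau$, and $r^{1/3}\operatorname{rank}\Pi\le Cr^{5/6}$. Lemma 2.4 therefore applies with $\beta=100/3<q$. For $\epsilon$ outside a set of dimension zero, and for all these intervals,

$$
\|x\|\le e^{C\tau^{-q}}\|M_I(\epsilon)x\| .
$$

Now let $I\subset[T_0,t']$ and decompose the given solution on $I$ as $\psi=\psi^{x,0}+\psi^{0,y}$. By (3.5), the second term has norm at most $2e^{-r\tau/2}\|\psi(t_0+\tau)\|$ on $\overline{I'}$. Hence

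$$
\|\psi(t_0)\|\le e^{C\tau^{-q}}\big(\|\chi\psi\|_{I'}+e^{-r\tau/2}\|\psi(t_0+\tau)\|\big).
$$

Lemma 3.1 gives $\mathcal N(t_0)\le C\|\psi(t_0)\|$, and $r\tau\ge\tau^{-39}$. Thus (2.4) holds with $\mathcal M=\|\chi\psi\|_{(0,t')}$, and Lemma 2.5 concludes this case.

**Case 2: $n=3$, with $a,B$ independent of $t$.** The system reads $U_t=\mathcal H_\epsilon U$, where

$$
\mathcal H_\epsilon U=\Big(L^*\psi-\sum_i\chi_{i,d}\eta_i,\ \big(-L\eta_i-\epsilon\kappa_i\chi_i\psi\big)_{i=1}^m\Big).
$$

We write $\mathcal CU=\chi\psi$, and we often omit the index $\epsilon$.

*Step 1: spectral windows.* The operator $\mathcal H_\epsilon$ is a uniformly bounded perturbation of $\operatorname{diag}(L^*,-L,\dots,-L)$. By Lemma 2.3, (2.3) and a Neumann series, there is $k_0$ such that, for $k\ge k_0$, the resolvent $\mathcal R_\epsilon(z)=(z-\mathcal H_\epsilon)^{-1}$ satisfies

$$
\|\mathcal R_\epsilon(z)\|\le\frac C{k^2+|\operatorname{Im}z|}\le1\qquad\text{if }|\operatorname{Re}z|=r_k\ \text{ or }\ |\operatorname{Re}z|\le r_k\le|\operatorname{Im}z|. \tag{3.6}
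$$

The constant does not change when $k_0$ is increased. On the same set, the resolvent identity gives

$$
\|\mathcal R_\epsilon(z)-\mathcal R_0(z)\|\le C(k^2+|\operatorname{Im}z|)^{-2}. \tag{3.7}
$$

For $\sigma_0<\sigma_1$ among the numbers $\pm r_k$, $k\ge k_0$, let $P(\sigma_0,\sigma_1)$ be the Riesz projection for the spectrum in $\sigma_0<\operatorname{Re}z<\sigma_1$. Put $P_k=P(r_k,r_{k+1})$. It is given by integration over the boundary $\Gamma_k$ of the rectangle $[r_k,r_{k+1}]+i[-r_{k+1},r_{k+1}]$, and is holomorphic in $\epsilon$.

Estimate (3.6) holds along the whole segment joining $\mathcal H_\epsilon$ to the diagonal operator, so the ranks are those of the diagonal operator. Lemma 2.3 gives

$$
\operatorname{rank}P_k\le Ck^5,\qquad\operatorname{rank}P(-r_k,r_k)\le Ck^6 .
$$

Integration over $\Gamma_k$ also gives

$$
\|e^{t\mathcal H}P_k\|\le Cr_{k+1}\max(1,e^{tr_{k+1}})\quad(t\in\mathbb R),\qquad\|P_k(\epsilon)-P_k(0)\|\le Ck^{-2}. \tag{3.8}
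$$

We choose $k_0$ so that the last bound is at most $1/2$, and so that the integral of (3.7) over $\operatorname{Re}z=r_{k_0}$ is at most $1$. Then $P_k(\epsilon)$ maps $\operatorname{Ran}P_k(0)$ bijectively onto $\operatorname{Ran}P_k(\epsilon)$, with norm at most $3/2$.

*Step 2: observation of one window.* Put $K=\tau^{-5}$ and $R=r_K\in[\tau^{-40},2\tau^{-40}]$. For $k_0\le k<K$ define

$$
M_{j,k}(\epsilon)Y=\mathcal Ce^{t\mathcal H_\epsilon}P_k(\epsilon)Y\in L^2(0,R^{-2/3};H),\qquad Y\in\operatorname{Ran}P_k(0).
$$

By (3.8), $\|M_{j,k}\|\le\exp(CR^{1/3})$.

At $\epsilon=0$ the equations for the $\eta_i$ decouple, and $-L$ has no spectrum inside $\Gamma_k$. Hence the elements of $\operatorname{Ran}P_k(0)$ have zero $\eta$-components. So (2.2) applies and gives $\|Y\|\le\exp(CR^{1/3})\|M_{j,k}(0)Y\|$.

Since $K^5R^{1/3}\le C2^{115j/3}$ and $115/3<q$, Lemma 2.4 shows that, for $\epsilon$ outside a set of dimension zero,

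$$
\|Y\|\le e^{C\tau^{-q}}\|\mathcal Ce^{t\mathcal H}Y\|_{(0,R^{-2/3})}\qquad\big(Y\in\operatorname{Ran}P_k(\epsilon),\ k_0\le k<K\big). \tag{3.9}
$$

From now on we consider solutions only for such $\epsilon$.

*Step 3: a representation formula.* For $\sigma=\pm r_k$ define

$$
\mathcal G_\sigma(t)Y=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}e^{zt}\mathcal R_\epsilon(z)Y\,dz .
$$

By (3.6), this integral exists in the sense of Plancherel's theorem, and

$$
\|e^{-\sigma t}\mathcal G_\sigma(t)Y\|_{\mathbb R}\le C\|Y\|. \tag{3.10}
$$

By Cauchy's theorem, $\mathcal G_{\sigma_1}(t)-\mathcal G_{\sigma_0}(t)=e^{t\mathcal H}P(\sigma_0,\sigma_1)$.

If $U$ is a solution on $(0,t_1)$, then

$$
\int_0^{t_1}e^{-zt}U(t)\,dt=\mathcal R_\epsilon(z)\big(U(0)-e^{-zt_1}U(t_1)\big).
$$

Inverting along $\operatorname{Re}z=\sigma_0$, we obtain for almost every $t\in\mathbb R$

$$
\mathbf 1_{(0,t_1)}(t)U(t)=e^{(t-t_1)\mathcal H}P(\sigma_0,\sigma_1)U(t_1)+\mathcal G_{\sigma_0}(t)U(0)-\mathcal G_{\sigma_1}(t-t_1)U(t_1). \tag{3.11}
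$$

On $(0,t_1)$ the first term on the right equals $P(\sigma_0,\sigma_1)U(t)$.

*Step 4: separation of the windows.* Let $U$ be a solution on $(0,t+\tau)$, where $t\ge0$. Put $s=t+\tau/2$, $I=(s,s+\tau/4)$ and $P=P(-R,R)$. By (3.10) and (3.11),

$$
\|U-PU\|_I\le Ce^{-R\tau/4}\mathcal N(t+\tau). \tag{3.12}
$$

Fix $k_0\le k<K$ and put $\vartheta=1/(4R)$. Let $z_l$ be the eigenvalues of $\mathcal H$ on $\operatorname{Ran}(P-P_k)$, with multiplicity, and set

$$
\Phi(\omega)=\prod_l(\omega-e^{\vartheta z_l})=\sum_{l=0}^\nu c_l\omega^l .
$$

Then $\nu\le CK^6$ and $\sum_l|c_l|\le3^\nu$. By the Cayley–Hamilton theorem, $\Phi(e^{\vartheta\mathcal H})$ vanishes on $\operatorname{Ran}(P-P_k)$. Hence $Y=\Phi(e^{\vartheta\mathcal H})P_kU(s)$ satisfies

$$
e^{\sigma\mathcal H}Y=\sum_{l=0}^\nu c_l\,PU(s+\sigma+l\vartheta),\qquad0<\sigma<R^{-2/3}.
$$

All these times lie in $I$, because $R^{-2/3}+\nu\vartheta\le C\tau^{10}$. Thus (3.9) gives

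$$
\|Y\|\le3^\nu e^{C\tau^{-q}}\|\mathcal CPU\|_I .
$$

We now recover $P_kU(s)$ from $Y$. On the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le R$ we have $|e^{\vartheta z}-e^{\vartheta z'}|\ge c|z-z'|/R$. The $z_l$ lie in this square and outside $\Gamma_k$, and by (3.6) their distance from $\Gamma_k$ is at least $1$. Therefore

$$
\|P_kU(s)\|=\Big\|\frac1{2\pi i}\int_{\Gamma_k}\frac{\mathcal R_\epsilon(z)Y}{\Phi(e^{\vartheta z})}\,dz\Big\|\le(CR)^{\nu+1}\|Y\|.
$$

Since $(\nu+1)\log(CR)\le Cj\tau^{-30}\le C\tau^{-q}$, these bounds and (3.12) yield

$$
\|P_kU(t+\tau/2)\|\le e^{C\tau^{-q}}\big(\|\chi\psi\|_{(0,t+\tau)}+e^{-\tau^{-39}/4}\mathcal N(t+\tau)\big),\qquad k_0\le k<K. \tag{3.13}
$$

*Step 5: the estimate with a remainder.* Apply (3.11) with $\sigma_0=r_{k_0}$, $\sigma_1=R$ and $t_1=t+\tau$. Using (3.8), (3.10) and $U(0)=(\psi(0),0)$, we get

$$
\|U\|_{(0,s)}\le CR\sum_{k_0\le k<K}\|P_kU(s)\|+C\|\psi(0)\|+Ce^{-R\tau/2}\mathcal N(t+\tau).
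$$

Use the forward energy estimate for the $\eta_i$, and the backward one for $\psi$ averaged over starting times in $(t,s)$. This gives

$$
\mathcal N(t)\le C\tau^{-1/2}\|U\|_{(0,t+\tau/2)}. \tag{3.14}
$$

Together with (3.13), these inequalities prove (2.4) for solutions on $(0,t')$, with $\mathcal M=\|\chi\psi\|_{(0,t')}+\|\psi(0)\|$. By Lemma 2.5,

$$
\mathcal N(t)\le\exp\big(C(t'-t)^{-q}\big)\big(\|\chi\psi\|_{(0,t')}+\|\psi(0)\|\big),\qquad0\le t<t'\le T. \tag{3.15}
$$

*Step 6: uniqueness.* We claim that, after the removal of countably many more values of $\epsilon$, every solution on $(0,T/4)$ with $\chi\psi=0$ has $\psi(0)=0$.

Take $t+\tau/2=T/8$ in (3.13) and let $j\to\infty$. We find $P_kU(T/8)=0$, and hence $P_kU\equiv0$, for all $k\ge k_0$. Next take $t_1=T/4$ and $\sigma_0=r_{k_0}$ in (3.11), and let $\sigma_1\to\infty$. With $x=\psi(0)$, estimate (3.10) shows that

$$
\mathcal G_{\sigma_0}(t)(x,0)=\begin{cases}0,&t<0,\\U(t),&0<t<T/4.\end{cases} \tag{3.16}
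$$

Let $\Pi$ now be the finite rank Riesz projection of $L^*$ for $\operatorname{Re}z<\sigma_0$. When $\epsilon=0$, the first component of $\mathcal G_{\sigma_0}(t)(x,0)$ is

$$
e^{tL^*}\Pi x\quad(t>0),\qquad-e^{tL^*}(1-\Pi)x\quad(t<0).
$$

Indeed, $-L^*$ generates an analytic semigroup, so the two-sided Laplace transform of this function converges on $\operatorname{Re}z=\sigma_0$, and there it equals $(z-L^*)^{-1}x$.

For general $\epsilon\in D$, write the first component as this function plus $\mathcal S(\epsilon,t)x$. By (3.7) and the choice of $k_0$, the operator $\mathcal S(\epsilon,t)$ is given by an absolutely convergent integral. It is holomorphic in $\epsilon$ and continuous in $t$, with $\|\mathcal S(\epsilon,0)\|\le1/2$ and $\mathcal S(0,t)=0$.

Letting $t\uparrow0$ in (3.16) gives $(1-\Pi)x=\mathcal S(\epsilon,0)x$. Thus $x=(1-\mathcal S(\epsilon,0))^{-1}y$, where $y=\Pi x$. The second line of (3.16) then gives

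$$
\chi\Big(e^{tL^*}y+\mathcal S(\epsilon,t)\big(1-\mathcal S(\epsilon,0)\big)^{-1}y\Big)=0,\qquad0<t<T/4 .
$$

The left side defines a holomorphic family of linear maps from the finite-dimensional space $\operatorname{Ran}\Pi$ to $L^2(0,T/4;H)$. It is injective at $\epsilon=0$ by (2.2). It is therefore injective outside the countable zero set of a determinant, formed as in Lemma 2.4. Outside that set $y=0$, and so $x=0$. This proves the claim and completes the definition of $Z_D$.

*Step 7: removal of the remainder.* Since $T_0\ge T/2$, by (3.15) it remains to prove

$$
\|\psi(0)\|\le C\|\chi\psi\|_{(0,T/2)} .
$$

Suppose this fails. Then there are solutions $U^l$ on $(0,T/2)$ with $\|\psi^l(0)\|=1$ and $\|\chi\psi^l\|_{(0,T/2)}\to0$. By (3.15) and the energy estimates, they are bounded in $X(0,T/4)^{1+m}$. A subsequence converges weakly in that space, and strongly in $L^2$, to a solution $U$ with $\chi\psi=0$. Applying (3.14) to $U^l-U$ gives $\|\psi(0)\|=1$. This contradicts Step 6. ∎

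We deduce controllability in the presence of source terms. From here on, all functions are real.

**Proposition 3.3.** *Assume (H), and let $\epsilon\in D\setminus Z_D$ be positive. There is a linear map $(w_0,h)\mapsto f$, defined whenever the right side below is finite, such that the solution of (3.1) satisfies $w(T)=0$ and*

$$
\|f\|_{L^2(\mathcal O\times(0,T))}+\|\rho^{-1/2}W\|_X\le C\big(\|w_0\|+\|\rho^{-1}h\|_{L^2(0,T;H^{-2})}\big).
$$

*Proof.* Let $U$ be any solution of (3.2) on $(0,T)$, and put $\mathcal M=\|\rho^{2/3}(\chi\psi,g)\|_{(0,T)}$. For $t\in[T_0,T)$ let $t'=t+\theta(T-t)$, where $(1-\theta)^{-39}=9/8$. Then $\rho(t')^{2/3}=\rho(t)^{3/4}$.

Subtract from $U$ the solution on $(0,t')$ with source $g$ and $\psi(t')=0$, and apply Proposition 3.2 to the difference. Together with Lemma 3.1 and $q<39$, this gives

$$
\|U\|_{X(0,t)}\le e^{C(T-t)^{-q}}\rho(t)^{-3/4}\mathcal M\le C\rho(t)^{-4/5}\mathcal M .
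$$

By Fubini's theorem,

$$
\|\rho U\|_{L^2(0,T;H^2)}^2=\int_0^T(-\rho^2)'(t)\,\|U\|^2_{L^2(0,t;H^2)}\,dt .
$$

We conclude that

$$
\|\psi(0)\|+\|\rho U\|_{L^2(0,T;H^2)}\le C\mathcal M .
$$

Hence $(w_0,\psi(0))+\int_0^T\langle h,U\rangle dt$ is a bounded linear functional of $\rho^{2/3}(\chi\psi,g)$. Apply the Riesz theorem in the closure of the space of these vectors. We obtain $f$ and $\widetilde W$, linear in the data, such that for every $U$

$$
(w_0,\psi(0))+\int_0^T\langle h,U\rangle\,dt=-\int_Q\chi f\psi+\int_Q\widetilde W\cdot g,
$$

and

$$
\|\rho^{-2/3}(\chi f,\widetilde W)\|_{(0,T)}\le C\big(\|w_0\|+\|\rho^{-1}h\|_{L^2(0,T;H^{-2})}\big).
$$

Let $W$ solve (3.1) with this $f$. By (3.3),

$$
(w(T),\psi(T))+\int_Q(W-\widetilde W)\cdot g=0 .
$$

By Lemma 3.1, $\psi(T)$ and $g$ are arbitrary. So $w(T)=0$ and $W=\widetilde W$.

Finally, $|(\rho^{-1/2})'|\le C\rho^{-2/3}$. The components of $\rho^{-1/2}W$ therefore solve parabolic equations whose right sides are bounded in $L^2(0,T;H^{-2})$ by the data. Apply the energy estimate to $\rho^{-1/2}w$ forward from $0$. Apply it to $\rho^{-1/2}\phi_i$ backward from times $t_l\to T$ at which this function tends to zero in $H$. Such times exist because $\rho^{-2/3}\phi_i\in L^2(Q)$. This gives the bound in $X$. ∎

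We can now state the main result.

**Theorem 3.4.** *Let $F\equiv0$. Suppose that $n=2$, or that $n=3$ and $a,B$ do not depend on $t$. Let $T>0$ and $m\ge1$, let $\mathcal O\subset\Omega$ be open and nonempty, and let $\mathcal O_i,\mathcal O_{i,d}\subset\Omega$ be arbitrary measurable sets.*

*For all $\kappa_1,\dots,\kappa_m>0$ there is a set $Z\subset(0,\infty)$ of Hausdorff dimension zero, independent of $u_0$, $\bar u$ and the targets, such that the following holds when $\alpha_i/\mu_i=\epsilon\kappa_i$ with $\epsilon\notin Z$.*

1. *Every leader $f\in L^2(\mathcal O\times(0,T))$ has a unique Nash equilibrium.*
2. *If $\mathcal E<\infty$, there is a leader for which the equilibrium state satisfies $u(T)=\bar u(T)$. Among such leaders exactly one has least norm, and this norm is at most $C\mathcal E$, with $C$ independent of $u_0$, $\bar u$ and the targets.*

*In particular, for fixed $\alpha_1,\dots,\alpha_m$, both conclusions hold for Lebesgue almost every $(\mu_1,\dots,\mu_m)\in(0,\infty)^m$.*

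*Proof.* Let $Z$ consist of the positive points of $\Xi$ and of the countably many sets $Z_D$. Assertion 1 was proved in Section 3.1. For assertion 2, apply Proposition 3.3 with $h_0=0$ and $h_i=-\chi_{i,d}w_{i,d}$. The successful leaders form a nonempty closed affine subspace, which has a unique element of least norm.

For the last statement, consider the vectors $(\alpha_i/\mu_i)_i$. Those for which assertion 1 holds form an open set, on which the solution operator of (3.1) is norm continuous. Within this set, assertion 2 with a given constant $C$ is a closed condition, as one sees by taking weak limits of leaders. Thus the vectors for which both assertions hold form a Borel set. Its complement meets every ray from the origin in a null set, and so is null. ∎

**Remark 3.5.** The proof does not identify $Z$, so it does not decide controllability for one prescribed choice of weights. Case 1 needs $n/4+1/3<1$, and the separation in Case 2 needs $n/4<1$ and invariance under time shifts. We make no claim for $n\ge4$, or for time-dependent coefficients when $n=3$.

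**Remark 3.6.** Case 1 uses only the properties of $\mathcal B$ listed in Lemma 3.1 and the bound $\mathcal N(t)\le C\|\psi(t)\|$. Let $n=2$, let $\mathsf K(t)$ be any bounded, strongly measurable family of operators on $L^2(\Omega)$, and take $\mathcal B=-\epsilon\mathsf K(t)^*$. It follows by duality that $w_t+Lw+\epsilon\mathsf K(t)w=f\chi_{\mathcal O}$ is null controllable at time $T$ for all real $\epsilon$ outside a set of Hausdorff dimension zero. No regularity or decay of a kernel is required.

## 4 The semi-linear case

In this section $F\in C^2(\mathbb R^{n+1})$ has bounded first and second derivatives, and $\bar u\in X$ is a trajectory. We write $p$ for the gradient variable of $F$.

### 4.1 The optimality system

For $u\in X$ put

$$
L_u=\Delta^2+a-F_u(u,\nabla u)+\big(B-\nabla_pF(u,\nabla u)\big)\cdot\nabla .
$$

The first order conditions for the followers are

$$
v_i=-\epsilon\kappa_i\phi_i\ \text{ on }\mathcal O_i\times(0,T),\qquad-\phi_{i,t}+L_u^*\phi_i=\chi_{i,d}(u-\zeta_{i,d}),\qquad\phi_i(T)=0 . \tag{4.1}
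$$

As in [2, 19], controls satisfying (1.1) and (4.1) are called a *Nash quasi-equilibrium*.

Take $L=L_{\bar u}$, which has bounded lower order coefficients. For $u=\bar u+w$ put

$$
b_0(w)=F_u(u,\nabla u)-F_u(\bar u,\nabla\bar u),\qquad b_1(w)=\nabla_pF(u,\nabla u)-\nabla_pF(\bar u,\nabla\bar u).
$$

Then (1.1) and (4.1) become system (3.1) with $h=h(W)$, where

$$
\begin{aligned}
h_0(W)&=F(u,\nabla u)-F(\bar u,\nabla\bar u)-F_u(\bar u,\nabla\bar u)w-\nabla_pF(\bar u,\nabla\bar u)\cdot\nabla w,\\
h_i(W)&=b_0(w)\phi_i-\nabla\cdot(b_1(w)\phi_i)-\chi_{i,d}w_{i,d}.
\end{aligned}
$$

Write $|y|_1=|y|+|\nabla y|$. For $n\le3$, the space $X$ embeds in $L^4(0,T;H^1)$, $L^2(0,T;W^{1,4})$ and $L^\infty(0,T;L^2)$. Hence

$$
\big\||y|_1|z|_1\big\|_{L^2(0,T;L^1)}+\big\||y|_1z\big\|_{L^2(0,T;L^{4/3})}\le C\|y\|_X\|z\|_X . \tag{4.2}
$$

Also $H_0^2\subset L^\infty\cap W^{1,4}$. So $L^1$ functions and divergences of $L^{4/3}$ fields belong to $H^{-2}$, with the corresponding bounds.

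### 4.2 Local exact controllability

**Theorem 4.1.** *Let $F$ and $\bar u$ be as above. Suppose that $n=2$, or that $n=3$ and $a$, $B$, $\bar u$ do not depend on $t$. Let $T$, the regions and the $\kappa_i$ be as in Theorem 3.4. There is a set $Z\subset(0,\infty)$ of Hausdorff dimension zero, which may depend on $F$ and $\bar u$, with the following property.*

*For every positive $\epsilon\notin Z$ there are $\delta,C>0$ such that, if $\mathcal E\le\delta$, there exist a leader $f$ and a Nash quasi-equilibrium with*

$$
u(T)=\bar u(T),\qquad\|f\|_{L^2(\mathcal O\times(0,T))}+\|\rho^{-1/2}W\|_X\le C\mathcal E .
$$

*Proof.* The coefficients of $L_{\bar u}$ satisfy (H). Let $Z$ be the set constructed for this operator in the proof of Theorem 3.4.

Let $\mathcal Y$ be the Banach space with norm $\|W\|_{\mathcal Y}=\|\rho^{-1/2}W\|_X$. Since the second derivatives of $F$ are bounded,

$$
|h_0(W)-h_0(\widetilde W)|\le C(|w|_1+|\tilde w|_1)|w-\tilde w|_1,\qquad|b_l(w)-b_l(\tilde w)|\le C|w-\tilde w|_1\quad(l=0,1).
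$$

Moreover $b_l(0)=0$. By (4.2),

$$
\|\rho^{-1}(h(W)-h(\widetilde W))\|_{L^2(0,T;H^{-2})}\le C\big(\|W\|_{\mathcal Y}+\|\widetilde W\|_{\mathcal Y}\big)\|W-\widetilde W\|_{\mathcal Y}.
$$

Let $\Lambda(W)$ be the controlled solution that Proposition 3.3 assigns to $(w_0,h(W))$. Then $\|\Lambda(0)\|_{\mathcal Y}\le C_2\mathcal E$ for some constant $C_2$. Since the control map is linear, the last estimate shows that, for small $\mathcal E$, the map $\Lambda$ is a contraction of the closed ball of radius $2C_2\mathcal E$ into itself. Its fixed point and the associated leader have the required properties. ∎

### 4.3 Equilibria and quasi-equilibria

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, and after decreasing $\delta$, the quasi-equilibrium constructed there is a Nash equilibrium. More precisely, each $v_i$ is the unique global minimizer of $J_i$ when the other controls are fixed.*

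*Proof.* Replace $v_i$ by $v_i+v$, with arbitrary $v\in L^2(\mathcal O_i\times(0,T))$, and let $u+y$ be the new state. Since $F$ is globally Lipschitz, $\|y\|_X\le C\|v\|_{L^2}$. By Taylor's formula,

$$
y_t+L_uy=\chi_iv+\mathcal Q,\qquad y(0)=0,\qquad|\mathcal Q|\le C|y|_1^2 .
$$

Test this equation with $\phi_i$ and use (4.1). The terms of $J_i$ that are linear in $v$ cancel, and we obtain

$$
J_i(v_i+v)-J_i(v_i)=\frac{\mu_i}2\|v\|_{L^2}^2+\frac{\alpha_i}2\|\chi_{i,d}y\|_{(0,T)}^2+\alpha_i\int_Q\phi_i\mathcal Q .
$$

By (4.2) and Theorem 4.1,

$$
\Big|\int_Q\phi_i\mathcal Q\Big|\le C\|\phi_i\|_{L^2(0,T;H^2)}\|y\|_X^2\le C\mathcal E\|v\|_{L^2}^2 .
$$

For $\delta$ small it follows that $J_i(v_i+v)-J_i(v_i)\ge\frac{\mu_i}4\|v\|_{L^2}^2$ for every $v$. ∎

## References

[1] F. D. Araruna, E. Fernández-Cara, S. Guerrero, M. C. Santos, New results on the Stackelberg–Nash exact control of linear parabolic equations, *Systems Control Lett.* 104 (2017), 78–85.

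[2] F. D. Araruna, E. Fernández-Cara, M. C. Santos, Stackelberg–Nash exact controllability for linear and semilinear parabolic equations, *ESAIM Control Optim. Calc. Var.* 21 (2015), 835–856.

[3] U. Biccari, V. Hernández-Santamaría, Null controllability of linear and semilinear nonlocal heat equations with integral kernel, arXiv:1711.04690.

[4] J. I. Díaz, J.-L. Lions, On the approximate controllability of Stackelberg–Nash strategies, in *Ocean Circulation and Pollution Control*, Springer, 2004.

[5] H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Rational Mech. Anal.* 43 (1971), 272–292.

[6] E. Fernández-Cara, Q. Lü, E. Zuazua, Null controllability of linear heat and wave equations with nonlocal spatial terms, *SIAM J. Control Optim.* 54 (2016), 2009–2019.

[7] C. Foias, G. R. Sell, R. Temam, Inertial manifolds for nonlinear evolutionary equations, *J. Differential Equations* 73 (1988), 309–353.

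[8] A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University, 1996.

[9] S. Guerrero, K. Kassab, Carleman estimate and null controllability of a fourth order parabolic equation in dimension $N\ge2$, *J. Math. Pures Appl.* 121 (2019), 135–161.

[10] K. Kassab, Null controllability of semi-linear fourth order parabolic equations, *J. Math. Pures Appl.* 136 (2020), 279–312.

[11] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995), 335–356.

[12] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[13] Y. Li, M. Zhang, Hierarchic control for the coupled fourth order parabolic equations, arXiv:2401.10551.

[14] J.-L. Lions, Some remarks on Stackelberg's optimization, *Math. Models Methods Appl. Sci.* 4 (1994), 477–487.

[15] J.-L. Lions, E. Zuazua, A generic uniqueness result for the Stokes system and its control theoretical consequences, in *Partial Differential Equations and Applications*, Dekker, 1996.

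[16] A. S. Markus, *Introduction to the Spectral Theory of Polynomial Operator Pencils*, American Mathematical Society, 1988.

[17] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010), 1465–1485.

[18] G. Olive, Compactness-uniqueness method for null controllability, arXiv:2611.14790.

[19] B. You, F. Li, Hierarchical exact controllability of the fourth order parabolic equations, arXiv:2211.00428.
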